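\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib}
\usepackage[]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\Xb}{\overline X_n}

\begin{document}

\title{A normally distributed omnibus test for Poissonity\\ with minimax optimal power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test for Poissonity is proposed whose statistic is asymptotically standard normal, requires no resampling and diverges under every non-Poisson count distribution, with no moment condition. The normal limit is uniform over the range $n^{-1/2}\ll\mu\ll n^4$ of the unknown mean. Throughout this range, the test detects departures from the Poisson family at the smallest possible order of total variation distance, which is $\min(\mu,\mu^{1/8})/\sqrt n$. For small and for large means the limiting minimax power is determined exactly, and the same test attains it in both cases. No test can do better even if the alternatives are restricted to the generating function class used by earlier normally distributed tests.
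\end{abstract}

\noindent{\bf Keywords:} asymptotic normality, minimax power, omnibus test, Poissonity, total variation distance.

\section{Introduction}
Tests of the Poisson hypothesis fall broadly into two groups. Omnibus procedures (see e.g. \citealp{Henze,Gurtler,Betsch}) have null limits depending on the unknown mean $\mu$ and are usually calibrated by the bootstrap. Other procedures have a standard normal limit but cover fewer alternatives. \cite{Meintanis} introduced such a test for a class $\Delta$ defined by a sign condition on the probability generating function (p.g.f.). For the same class, \cite{DiNoia} proposed a statistic $W_n$ comparing the fitted and the empirical cumulative distribution function (c.d.f.) at one data-driven point. They proved that $W_n$ is asymptotically $\cN(0,1)$ for fixed $\mu$ and consistent against $\Delta$, and they found its limit under contiguous mixtures. Both this test and its extension to other count models \citep{DiNoia2} asymptotically react only to the probability of zero.

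A separate literature asks how small a departure can be detected. For a completely specified discrete distribution, the order of the detectable total variation distance was studied by \cite{Valiant}, \cite{Bala} and \cite{Chhor}, and the exact constant for the uniform distribution by \cite{Kipnis,Kipnis2}. Composite hypotheses were treated, up to constant or logarithmic factors, by \cite{ADK} and \cite{AD}. The latter paper is the closest to our problem. It shows that order $N^{1/4}\varepsilon^{-2}$ observations are necessary to test for a sum of $N$ Bernoulli variables at distance $\varepsilon$, and that $N^{1/4}\varepsilon^{-2}+\varepsilon^{-6}$ suffice up to powers of $\log(1/\varepsilon)$. To our knowledge, the minimax power for the Poisson hypothesis with unknown mean has not been determined.

In this paper we construct a statistic $Z_n$ which strengthens each of the three conclusions of \cite{DiNoia} and is optimal among all tests. It converges to $\cN(0,1)$ under every sequence of Poisson laws with $n\mu^2\to\infty$ and $\mu/n^4\to0$ (Proposition \ref{null}). It is consistent against every non-Poisson law (Corollary \ref{omni}) and has nontrivial power against every contiguous mixture (Proposition \ref{contig}). Moreover, with
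$$\rho_n(\mu)=\frac1{\sqrt n}\Big\{\sum_{j\ge2}\Big(\frac{e^{-\mu}\mu^j}{j!}\Big)^{2/3}\Big\}^{3/4},$$
it detects all laws whose distance from the Poisson family is of larger order than $\rho_n$, and this order cannot be improved. At distance $t\rho_n$ and level $\alpha$, its worst-case power tends to
\begin{equation}\label{beta}
\begin{aligned}
\beta_0(t)&=\Phi(t-z_{1-\alpha/2})+\Phi(-t-z_{1-\alpha/2})&&\text{if }\mu\to0,\\
\beta_\infty(t)&=\Phi(2\sqrt2\,t^2-z_{1-\alpha})&&\text{if }\mu\to\infty,
\end{aligned}
\end{equation}
and no test achieves more (Propositions \ref{power} and \ref{lower}, Corollary \ref{exact}). Here $\Phi$ is the standard normal c.d.f. and $z_a=\Phi^{-1}(a)$.

\section{Distance from the Poisson family}
Let $X_1,\ldots,X_n$ be a random sample from a law $P=(p_j)_{j\ge0}$ on the natural numbers with c.d.f. $F$. The Poisson law $\Pi_\nu$ has masses $q_j(\nu)$ and c.d.f. $f_k(\nu)$, and $\Pi_0$ is the point mass $\delta_0$. Put
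$$\|P-P'\|=\frac12\sum_j|p_j-p_j'|,\qquad d(P)=\inf_{\nu\ge0}\|P-\Pi_\nu\|.$$
The map $\nu\mapsto\|P-\Pi_\nu\|$ is continuous and tends to $1$ at infinity, so $d(P)=0$ characterizes the Poisson laws. Since no moments are assumed, the location of $P$ is measured by
$$m(P)=1-p_0+\min\{k:F(k)\ge1/2\}.$$
For sequences $P=P_n$ and $\nu=\nu_n$,
\begin{equation}\label{loc}
\sup_k|F(k)-f_k(\nu)|=o(1\wedge\nu)\quad\Longrightarrow\quad m(P)\asymp\nu,
\end{equation}
and then $m(P)/\nu\to1$ if $\nu\to0$ or $\nu\to\infty$. Indeed, the median is eventually $0$ if $\nu\to0$, is bounded if $\nu$ is bounded, and is equivalent to $\nu$ if $\nu\to\infty$.

The class $\Delta$ consists of the laws with finite mean whose p.g.f. $\Psi$ is such that $\Psi'(t)-\Psi'(1)\Psi(t)$ does not change sign on $[0,1]$. As far as worst-case power is concerned, this is no restriction.

\begin{proposition}\label{dense}
The class $\Delta$ is dense, in total variation, in the set of all count distributions.
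\end{proposition}
\begin{proof}
It suffices to approximate a finitely supported $P$ with $p_0>0$. Let $a$ be its mean, $c=p_0/2$ and $0<\varepsilon\le c/8$. Let $\Psi\ge c$ be the p.g.f. of $(1-\varepsilon)P+\varepsilon\delta_K$, where $K\ge2$ and $\varepsilon K\ge(2a+1)/c$. With $y=\varepsilon Kt^{K-1}$ we have $\Psi'\le a+y$. Where $y\le a+1$, this gives $\Psi'/\Psi\le\varepsilon K\le\Psi'(1)$. The remaining $t$ form an interval ending at $1$, on which
$$(\Psi')^2\le4y^2\le4\varepsilon Ky\le c(K-1)y\le\Psi\Psi''.$$
There $\Psi'/\Psi$ is nondecreasing, hence again at most $\Psi'(1)$.
\end{proof}

For example, for small $\varepsilon>0$ the law $P=\Pi_\mu-\varepsilon(\delta_1-2\delta_2+\delta_3)$ has mean $\mu$, variance $\mu-2\varepsilon$ and $p_0=e^{-\mu}$. The statistic $W_n$ is eventually the null-standardized version of $\sqrt n\{e^{-\Xb}-F_n(0)\}$, where $\Xb$ and $F_n$ are the sample mean and the empirical c.d.f. Under $P$ its limit is therefore centred normal with variance below $1$, and the limiting power is below $\alpha$. By Proposition \ref{dense}, the same happens along laws $P_n\in\Delta$ with $\|P_n-P\|=o(1/n)$, although $d(P_n)\to d(P)>0$.

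We now record some standard Poisson estimates. Throughout, $c$ and $C$ denote positive constants, not necessarily the same at each occurrence. Let $s_j=s_j(\nu)=(j-\nu)/\sqrt\nu$, so that
$$f_k'=-q_k,\qquad q_j'=q_js_j/\sqrt\nu,\qquad q_j''=q_j(s_j^2-1-s_j/\sqrt\nu)/\nu.$$
For $\nu$ bounded away from $0$, Stirling's formula gives $\max_jq_j\le C\nu^{-1/2}$, and $q_j\ge c\nu^{-1/2}$ when $s_j$ is bounded. Since $q_j(\nu)e^{\pm s_j}\le Cq_j(\nu e^{\pm1/\sqrt\nu})$, it follows that, for fixed $a>0$ and $r\ge0$,
\begin{equation}\label{poi}
q_j(\nu)\le C\nu^{-1/2}e^{-|s_j|},\qquad\sum_jq_j(\nu)^a|s_j|^r\le C\nu^{(1-a)/2}.
\end{equation}
Thus $S_a(\nu)=\sum_{j\ge2}q_j(\nu)^a$ is of order $\nu^{(1-a)/2}$ for $\nu\ge1$, while it is of order $\nu^{2a}$ for $\nu\le1$. Write $M=S_{2/3}$, so that
$$\rho_n(\nu)=M(\nu)^{3/4}/\sqrt n\asymp\min(\nu,\nu^{1/8})/\sqrt n.$$
More precisely, $\sqrt n\rho_n(\nu)\sim\nu/\sqrt2$ as $\nu\to0$. By the local limit theorem and \eqref{poi}, $\sqrt n\rho_n(\nu)\sim(27\pi\nu/4)^{1/8}$ as $\nu\to\infty$.

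A sequence $\mu_n$ is called \emph{admissible} if $n\mu_n^2\to\infty$ and $\mu_n/n^4\to0$. Equivalently, $1/n\ll\rho_n(\mu_n)\ll1$, that is, $\eta_n(\mu_n)\to0$, where
$$\eta_n(\nu)=\Big\{\rho_n(\nu)+\frac1{n\rho_n(\nu)}\Big\}^{1/3}.$$

\section{The test statistic}
Let $N_j$ be the number of observations equal to $j$ and $D_j(\nu)=N_j-nq_j(\nu)$. Define
$$v_j(\nu)=\min\Big\{\eta_n(\nu),\frac1{n\sqrt{M(\nu)}\,q_j(\nu)^{2/3}}\Big\},\qquad
Q_n(\nu)=\sum_{j\ge0}v_j(\nu)\{D_j(\nu)^2-N_jI(j\ge2)\}.$$
The set $R(\nu)=\{j:v_j(\nu)\ge\eta_n(\nu)/2\}$ collects the values which are rare under $\Pi_\nu$. Consider the event $\mathcal B_n$ on which
\begin{equation}\label{screen}
\sup_k|f_k(\Xb)-F_n(k)|\le n^{-1/3}\sqrt{1\wedge\Xb}\quad\text{and}\quad\sum_{j\in R(\Xb)}N_j\le n\,\eta_n(\Xb)\rho_n(\Xb).
\end{equation}
The first condition involves the whole family of differences from which \cite{DiNoia} select one. It will keep the sample mean under control when $P$ has heavy tails.

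For the calibration, let $\xi,\xi_0,\xi_1,\ldots$ be independent $\cN(0,1)$ variables. With all functions evaluated at $\nu$, put $\xi'=\sum_j\sqrt{q_j}\xi_j$, $\xi''=\sum_j\sqrt{q_j}s_j\xi_j$ and
$$\zeta_j=\sqrt{q_j}\,\xi_j-q_j(\xi'+s_j\xi''),\qquad Y_\nu=\frac1{\sqrt M}\Big(\sum_{j\ge0}q_j^{-2/3}\zeta_j^2-S_{1/3}\Big).$$
Note that ${\rm Var}[\zeta_j]=q_j-q_j^2(1+s_j^2)\le q_j$ and $\sum_j\zeta_j=\sum_jj\zeta_j=0$. The variable $Y_\nu$ is a shifted weighted sum of chi-squares. Its c.d.f. $G_\nu$ is continuous, does not depend on $n$, and can be computed by one-dimensional integration \citep{Imhof}. The test statistic is
$$Z_n=\begin{cases}\Phi^{-1}\big\{G_{\Xb}\big(Q_n(\Xb)\big)\big\}&\text{on }\mathcal B_n,\\+\infty&\text{otherwise,}\end{cases}$$
with the convention $Z_n=0$ if $\Xb=0$. Poissonity is rejected when $Z_n>z_{1-\alpha}$.

The exponent $2/3$, the subtraction of $N_j$ and the separate count of rare values come from the test of \cite{Valiant} for a simple hypothesis. Rejecting on an event of vanishing null probability is the power enhancement device of \cite{Fan}, and transforming a statistic by its estimated null c.d.f. is the prepivoting of \cite{Beran}.

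\begin{proposition}\label{calib}
Let $G_0$ and $G_\infty$ be the c.d.f.s of $\xi^2-1$ and $\sqrt2\,\xi$. If $\nu\to\mu_0\in[0,\infty]$, then $G_\nu\to G_{\mu_0}$ uniformly.
\end{proposition}
\begin{proof}
The limits are continuous, so weak convergence suffices. For $0<\mu_0<\infty$, dominated convergence gives $Y_\nu\to Y_{\mu_0}$ in $L^1$.

If $\nu\to0$, the terms with $j\ge3$ contribute $O_P(\nu^{1/3})$. The two linear constraints show that $\zeta_0$ and $\zeta_1$ are $O_P(\nu)$, so that they contribute $O_P(\nu^{2/3})$. The term $j=2$ tends to $\xi^2-1$ in law, because $\sqrt Mq_2^{2/3}\sim q_2\sim{\rm Var}[\zeta_2]$.

If $\nu\to\infty$, expanding $\zeta_j^2$ and using \eqref{poi} gives $Y_\nu=M^{-1/2}\sum_{j\ge2}q_j^{1/3}(\xi_j^2-1)+o_P(1)$. The squares of the coefficients add up to $1$ and the largest tends to $0$, so Lindeberg's theorem applies.
\end{proof}

\section{Data-driven weights and null distribution}
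Both the weights and the centring in $Q_n(\Xb)$ depend on the data, and this dependence has to be controlled under arbitrary laws. In this section $\mu=\mu_n$ is admissible and converges to $\mu_0\in[0,\infty]$. The symbols $q_j,v_j,M,S_a,\rho,\eta$ without argument refer to $\mu$. Put
$$\cI=\{\nu:|\nu-\mu|\le n^{-3/10}\sqrt\mu\},\qquad R^-=\{j:v_j=\eta\},\qquad R^+=\{j:v_j\ge\eta/4\}.$$
Note that $\nu/\mu\to1$ uniformly on $\cI$. The length of $\cI$ is denoted by $|\cI|$.

\begin{proposition}\label{weights}
Uniformly in $j$ and $\nu\in\cI$, $v_j(\nu)=\{1+o(1)\}v_j$ and, almost everywhere, $|\cI|\,|v_j'(\nu)|=o(v_j)$. The same holds for $M$, $\rho$ and $\eta$. Moreover, for large $n$ and all $\nu\in\cI$,
$$R^-\subset R(\nu)\subset R^+,\qquad\Pi_\nu(R^+)\le C\eta^2\rho,\qquad\sum_{j\in R^-}q_j^{2/3}=o(M).$$
If $\mu_0=0$, then eventually $R^+\subset\{j\ge3\}$.
\end{proposition}
\begin{proof}
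The logarithmic derivative of $M$ is at most $C\sqrt{1\vee\nu}/\nu$ in absolute value, by \eqref{poi} for $\nu\ge1$ and by $\sum_{j\ge2}jq_j(\nu)^{2/3}\le C\nu^{4/3}$ for $\nu\le1$. The same bound follows for $\rho$ and $\eta$. Where $v_j(\nu)<\eta_n(\nu)$ we have $q_j(\nu)\ge n^{-2}$, since $\sqrt M\le n^{1/3}$ eventually. Then $|j-\nu|\le C\sqrt{1\vee\nu}\log n$, by \eqref{poi} or by $q_j(\nu)\le1/j!$. As $q_j'(\nu)/q_j(\nu)=(j-\nu)/\nu$, the Lipschitz function $\log v_j$ satisfies
$$|\cI|\,|(\log v_j)'|\le Cn^{-3/10}\log n/\sqrt{1\wedge\mu}\le Cn^{-1/20}\log n.$$
This proves the first claims and the inclusions.

If $\mu_0=0$, then $v_0,v_1,v_2\le C/(n\mu^2)\le C\eta^6$, which gives the last claim. Hence, in all cases, $\sum_{R^+}q_j(\nu)^{1/3}\le CS_{1/3}$. Now $S_{1/3}/(n\sqrt M)\asymp\rho^2+1/n=\eta^3\rho$, and $q_j(\nu)^{2/3}\le C/(n\eta\sqrt M)$ on $R^+$. This yields the bound on $\Pi_\nu(R^+)$. By the Cauchy--Schwarz inequality, $(\sum_{R^-}q_j^{2/3})^2\le C\eta^2\rho S_{1/3}\le C\eta^5M^2$.
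\end{proof}

For a sequence $x=(x_j)$ let $|x|_v^2=n^2\sum_jv_jx_j^2$, and put
$$\widetilde Q_n(\nu)=\sum_{j\ge0}v_j(\nu)\{D_j(\nu)^2-N_j\}\le Q_n(\nu).$$

\begin{proposition}\label{expand}
Let $\mu_0>0$, let the sample come from an arbitrary $P=P_n$, and let $\lambda=\lambda_n\in\cI$ be nonrandom. Put $\theta=|p-q(\lambda)|_v^2$ and $h(\nu)=|q(\nu)-q(\lambda)|_v$. Then, uniformly in $\nu\in\cI$, $h(\nu)^2\asymp n\mu^{-5/4}(\nu-\lambda)^2$ and
$$\widetilde Q_n(\nu)=\{1+o(1)\}|p-q(\nu)|_v^2+V_n+o_P(1+\theta^{3/4})+O_P(\mu^{-1/8})\,h(\nu),$$
where $V_n=O_P(1+\theta^{3/4})$ does not depend on $\nu$. If $\mu_0=\infty$ and $\theta$ is bounded, $V_n$ converges in distribution to $\cN(0,2)$.
\end{proposition}
\begin{proof}
By Proposition \ref{weights} and \eqref{poi}, for $\nu,\nu'\in\cI$ and $l=1,2$,
\begin{equation}\label{env}
v_j(\nu)|q_j^{(l)}(\nu')|\le\frac{Cq_j(\nu')^{1/3}\{1+s_j(\nu')^2\}}{n\sqrt M\mu^{l/2}}\le\frac Cn\,\mu^{-1/4-l/2}.
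\end{equation}
Together with $\sum_j|q_j'(\nu')|\le C/\sqrt\mu$, this gives the upper bound on $h$. For the lower bound, use the integers in $[\mu+\sqrt\mu,\mu+2\sqrt\mu+1]$. There are at least $\sqrt\mu$ of them, and each has $v_j\ge c\mu^{1/4}/n$ and $q_j'\ge c/\mu$ on $\cI$.

Let $U_j=N_j-np_j$ and $r_j=p_j-q_j(\lambda)$. Then
\begin{equation}\label{dec}
\widetilde Q_n(\nu)=n^2\sum_jv_j(\nu)\{p_j-q_j(\nu)\}^2+V[v(\nu)]-2n(\nu-\lambda)\sum_jb_j(\nu)U_j,
\end{equation}
where
$$V[a]=\sum_ja_j(U_j^2-N_j+2nr_jU_j),\qquad b_j(\nu)=v_j(\nu)\int_0^1q_j'(\lambda+x(\nu-\lambda))\,dx.$$
The first term of \eqref{dec} is $\{1+o(1)\}|p-q(\nu)|_v^2$.

For the second term, let $H_a(x,y)=\sum_ja_j\{I(x=j)-p_j\}\{I(y=j)-p_j\}$, which is the doubly centred version of $a_xI(x=y)$. Direct expansion gives
\begin{equation}\label{hoef}
V[a]=\sum_{i\ne l}H_a(X_i,X_l)-2\sum_ja_jp_jU_j-n\sum_ja_jp_j^2+2n\sum_ja_jr_jU_j.
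\end{equation}
Recall that $\E[(\sum_jx_jU_j)^2]\le n\sum_jx_j^2p_j$. If $|a_j|\le v_j$, each of the first three terms of \eqref{hoef} has second moment at most $Cn^2\sum_jv_j^2p_j^2$. The last has second moment at most $4\omega\theta$, where $\omega=\max_jnv_jp_j$. Furthermore,
$$\omega^2\le n^2\sum_jv_j^2p_j^2\le2n^2\sum_jv_j^2q_j(\lambda)^2+2\eta\theta\le C(1+\theta).$$
Hence $\E|V[a]|\le C(1+\theta^{3/4})$. Set $V_n=V[v]$. By linearity and Proposition \ref{weights},
$$\E\sup_{\nu\in\cI}|V[v(\nu)]-V_n|\le\int_\cI\E|V[v'(\nu)]|\,d\nu=o(1+\theta^{3/4}).$$

For the third term, \eqref{env} gives $|b_j|+|\cI||b_j'|\le C\mu^{-3/4}/n$. The same integration yields $\E\sup_\cI|\sum_jb_j(\nu)U_j|\le C\mu^{-3/4}/\sqrt n$. So this term is $O_P(\mu^{-1/8})h(\nu)$, and the expansion is proven.

Finally, let $\mu_0=\infty$ and let $\theta$ be bounded. Then $\omega\le C/\sqrt M+\sqrt{\eta\theta}\to0$. Proposition \ref{weights}, applied also to the sequence $\lambda$, gives $n^2\sum_jv_j^2q_j(\lambda)^2\to1$. Since $n^2\sum_jv_j^2r_j^2\le\eta\theta$, it follows that $n^2\sum_jv_j^2p_j^2\to1$. The last three terms of \eqref{hoef} with $a=v$ tend to $0$ in $L^2$ because $\omega\to0$. Writing $H_{il}=H_v(X_i,X_l)$,
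$$n^2\E[H_{12}^2]=n^2\Big\{\sum_jv_j^2p_j^2-2\sum_jv_j^2p_j^3+\Big(\sum_jv_jp_j^2\Big)^2\Big\}\to1.$$
By Proposition 3.2 of \cite{deJong}, a degenerate sum $\sum_{i\ne l}H_{il}$ with this normalization tends to $\cN(0,2)$ provided that
$$n^2\E[H_{12}^4],\qquad n^3\E[H_{12}^2H_{13}^2],\qquad n^4\E[H_{12}H_{23}H_{34}H_{41}]$$
tend to $0$. The first is at most $Cn^2\sum_jv_j^4p_j^2\le C\eta^2$. The second vanishes because, for every $x$,
$$n\E[H_v(x,X_1)^2]\le2nv_x^2p_x+2n\sum_jv_j^2p_j^3\le2\eta\omega+2\omega^2/n.$$
As an operator on $L^2(P)$, $H_v$ is a compression of multiplication by $v_jp_j$, and so has norm at most $\omega/n$. The third quantity is $n^4$ times the trace of its fourth power, hence at most $\omega^2n^2\E[H_{12}^2]$.
\end{proof}

We shall also use the bound, valid for any sequence of laws,
\begin{equation}\label{dkw}
\sup_k|F_n(k)-F(k)|=O_P\big(\sqrt{(1-p_0)/n}\big).
\end{equation}
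It follows by conditioning on the binomial number of positive observations and applying the Dvoretzky--Kiefer--Wolfowitz inequality to those observations.

\begin{proposition}\label{null}
If the sample comes from $\Pi_{\mu_n}$, where $\mu_n$ is any admissible sequence, then $Z_n$ converges in distribution to $\cN(0,1)$. Equivalently, for admissible $a_n\le b_n$,
$$\sup_{a_n\le\mu\le b_n}\ \sup_z|{\Pr}_{\Pi_\mu}(Z_n\le z)-\Phi(z)|\to0.$$
\end{proposition}
\begin{proof}
Passing to subsequences, assume $\mu\to\mu_0$. Since $\Xb-\mu=O_P(\sqrt{\mu/n})$, we may work on the event $\Xb\in\cI$. By \eqref{dkw} and $|f_k'|\le C/\sqrt{1\vee\mu}$, the supremum in \eqref{screen} is $O_P(\sqrt{(1\wedge\mu)/n})$. The count in \eqref{screen} is at most $\sum_{R^+}N_j=O_P(n\eta^2\rho)$. Thus $\Pr(\mathcal B_n)\to1$. By Proposition \ref{calib}, it remains to show that $Q_n(\Xb)$ has limit c.d.f. $G_{\mu_0}$.

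If $\mu_0=\infty$, apply Proposition \ref{expand} with $\lambda=\mu$ and $\theta=0$. The claim follows because $h(\Xb)=O_P(\mu^{-1/8})$ and $Q_n(\Xb)-\widetilde Q_n(\Xb)=O_P(M^{-1/2})$.

Let $\mu_0<\infty$. For $k\ge2$, the terms of $Q_n(\Xb)$ with $j>k$ have total absolute value at most
\begin{equation}\label{rem}
C\sum_{j>k}v_j(U_j^2+N_j)+C\,\frac{n(\Xb-\mu)^2}{\mu\sqrt M}\sup_{\nu\in\cI}\sum_{j>k}q_j(\nu)^{4/3}s_j(\nu)^2,
\end{equation}
and the first sum has mean at most $2M^{-1/2}\sum_{j>k}q_j^{1/3}$.

If $\mu_0>0$, then \eqref{rem} tends to $0$ in probability as $n\to\infty$ and then $k\to\infty$. For $j\le k$, the Central Limit Theorem shows that the variables
$$D_j(\Xb)/\sqrt n=U_j/\sqrt n-q_j'(\mu)\sqrt n(\Xb-\mu)+o_P(1)$$
converge jointly to the $\zeta_j$ corresponding to $\mu_0$. Also $N_j/n\to q_j(\mu_0)$ and $nv_j(\Xb)\to M(\mu_0)^{-1/2}q_j(\mu_0)^{-2/3}$ in probability. Hence the limit is $Y_{\mu_0}$.

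If $\mu_0=0$, then \eqref{rem} with $k=2$ is $O_P(\mu^{1/3})$. Moreover,
$$\sum_{j\ge2}j|U_j|=O_P(\sqrt n\mu),\qquad n\sum_{j\ge2}j|q_j(\Xb)-q_j|=O_P(\sqrt n\mu^{3/2}).$$
Since $\sum_jD_j(\Xb)=\sum_jjD_j(\Xb)=0$, both $D_0(\Xb)$ and $D_1(\Xb)$ are $O_P(\sqrt n\mu)$. Their weights are $O(n^{-1}\mu^{-4/3})$, so they contribute $o_P(1)$. Finally, $v_2\sim1/(nq_2)$ and $nq_2\to\infty$. The term $j=2$ is therefore $U_2^2/(nq_2)-1+o_P(1)$, which tends to $\xi^2-1$ in law.
\end{proof}

\section{Asymptotic behaviour under general and contiguous alternatives}
The next result allows the alternative to change with $n$ and puts no condition on its shape or tails. We shall use the inequality
\begin{equation}\label{elem}
(N-x)^2-N\ge-2x\qquad(N=0,1,\ldots;\ x\ge0).
\end{equation}
It is clear for $N=0$, and for $N\ge1$ the difference of the two sides is $(N-1-x)^2+N-1$.

\begin{proposition}\label{power}
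Let the sample come from $P_n$, where $m_n=m(P_n)$ is admissible, and let $t=\liminf_nd(P_n)/\rho_n(m_n)$. If $t=\infty$, then $Z_n\to\infty$ in probability. If $t<\infty$ and $m_n\to\mu_0\in\{0,\infty\}$, then
$$\liminf_n\Pr(Z_n>z_{1-\alpha})\ge\beta_{\mu_0}(t),$$
with $\beta_0$ and $\beta_\infty$ given by \eqref{beta}.
\end{proposition}
\begin{proof}
It suffices to show that every subsequence has a further subsequence satisfying the claim, so we pass to subsequences freely.

\emph{Step 1: locating the sample mean.} We have $(1\wedge m_n)/2\le1-p_0\le1\wedge m_n$, so $\Pr(\Xb=0)\to0$. By \eqref{screen} and \eqref{dkw}, with probability tending to one either $Z_n=\infty$ or $\Xb$ lies in the nonrandom set
$$\Lambda_n=\Big\{\nu>0:\sup_k|F(k)-f_k(\nu)|\le n^{-1/3}\big(\sqrt{1\wedge\nu}+\sqrt{1\wedge m_n}\big)\Big\}.$$
If $\Lambda_n$ is empty we are done. For $\nu\in\Lambda_n$, take $k=0$ and use $m_n\ge n^{-1/2}$. The difference between $1-p_0$ and $1-e^{-\nu}$ is then of smaller order than the larger of the two, whence $1\wedge\nu\asymp1\wedge m_n$. Therefore, uniformly on $\Lambda_n$,
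\begin{equation}\label{kol}
\sup_k|F(k)-f_k(\nu)|\le Cn^{-1/3}\sqrt{1\wedge m_n}=o(1\wedge\nu).
\end{equation}
Choose $\mu\in\Lambda_n$. By \eqref{loc}, $\mu$ is admissible and $\rho_n(\mu)\asymp\rho_n(m_n)$, with ratio tending to $1$ if $m_n$ tends to $0$ or $\infty$. We adopt the notation of Section 4 for this $\mu$, and call its limit $\mu_0$.

For $k=\lfloor\mu\rfloor$, the decreasing function $f_k$ has $|f_k'|\ge c/\sqrt{1\vee\mu}$ on $\cI$. Hence $|f_k(\nu)-f_k(\mu)|\ge cn^{-3/10}\sqrt{1\wedge\mu}$ for $\nu\notin\cI$. Comparing with \eqref{kol}, eventually $\Lambda_n\subset\cI$. If $\mu_0=0$, then $k=0$ and the same comparison gives $-\log p_0\in\cI$.

\emph{Step 2: rare values.} If $P(R^-)>2\eta\rho$, the count $\sum_{R^-}N_j$ is binomial with mean above $2n\eta\rho\ge2\eta^{-2}\to\infty$. By Proposition \ref{weights} and Step 1, $Z_n=\infty$ with probability tending to one. So assume $P(R^-)\le2\eta\rho$. For $\lambda\in\cI$ and $r_j=p_j-q_j(\lambda)$ we then have $\sum_{R^-}|r_j|=o(\rho)$. The Cauchy--Schwarz inequality gives, for any set $J$,
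\begin{equation}\label{cs}
\sum_{j\in J}|r_j|\le\rho\Big(n^2\sum_{j\in J\setminus R^-}v_jr_j^2\Big)^{1/2}\Big(\frac1M\sum_{j\in J}q_j^{2/3}\Big)^{1/2}+o(\rho).
\end{equation}
By Step 1 and Proposition \ref{calib}, it remains to bound $Q^*=\inf_{\nu\in\cI}Q_n(\nu)$ from below.

\emph{Step 3: the case $\mu_0>0$.} Let $\lambda$ minimize $x(\nu)=|p-q(\nu)|_v$ over $\cI$, and let $\theta=x(\lambda)^2$. Then $h(\nu)\le2x(\nu)$, and Proposition \ref{expand} gives, uniformly on $\cI$,
$$Q_n(\nu)\ge\{1+o(1)\}x(\nu)^2-O_P(\mu^{-1/8})x(\nu)+V_n+o_P(1+\theta^{3/4}).$$
As $x(\nu)^2\ge\theta$, it follows that $Q^*\to\infty$ in probability if $\theta\to\infty$. By \eqref{cs}, $2d(P)\le C\rho\sqrt\theta+o(\rho)$, so this covers $t=\infty$.

If $\mu_0=\infty$, the last constant $C$ is $1+o(1)$, so that $\liminf\theta\ge4t^2$. For bounded $\theta$ we obtain $Q^*\ge\theta+V_n+o_P(1)$, with $V_n$ asymptotically $\cN(0,2)$. The $(1-\alpha)$-quantile of $G_\infty$ is $\sqrt2z_{1-\alpha}$, which gives the bound $\beta_\infty(t)$.

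\emph{Step 4: the case $\mu_0=0$.} Take $\lambda=-\log p_0$, $J=\{j\ge2\}\setminus R^-$ and $\theta=n^2\sum_Jv_jr_j^2$. Since $r_0=0$ and $\sum_jr_j=0$, \eqref{cs} yields
\begin{equation}\label{small}
d(P)\le\sum_{j\ge2}|r_j|\le\rho\sqrt\theta+o(\rho).
\end{equation}
For $\nu\in\cI$ put $u=\sqrt n|\nu-\lambda|$. We have $v_0\asymp n^{-1}\mu^{-2/3}$, ${\rm Var}[N_0]\le Cn\mu$ and $\sum_{j\ge2}v_jq_j'(\nu)^2\le C/n$ on $\cI$. Therefore, uniformly on $\cI$,
$$v_0(\nu)D_0(\nu)^2\ge c\mu^{-2/3}u^2-o_P(1),\qquad\sum_{j\ge2}v_j\{D_j(\nu)-D_j(\lambda)\}^2\le Cu^2.$$
Let $2\in J'\subset J$. For $j\in J'$ use $(a+b)^2\ge(1-\mu^{1/3})a^2-\mu^{-1/3}b^2$ with $a=D_j(\lambda)$. The resulting loss $C\mu^{-1/3}u^2$ is absorbed by the term $j=0$. The term $j=1$ is nonnegative, and by \eqref{elem} the other terms add up to at least $-C\mu^{1/3}$. Hence
\begin{equation}\label{qstar}
Q^*\ge\{1+o(1)\}\sum_{J'}v_jD_j(\lambda)^2-\{1+o(1)\}\sum_{J'}v_jN_j-o_P(1).
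\end{equation}

Suppose that $\theta\to\infty$, which by \eqref{small} is the case if $t=\infty$, and take $J'=J$. On $J$ the weights are below $\eta$ and increase at least geometrically, so $\sum_Jv_j\le C$. Both $\sum_Jv_jU_j^2$ and $\sum_Jv_jN_j$ have mean at most
$$n\sum_Jv_jp_j\le\frac{CS_{1/3}}{\sqrt M}+\sqrt\theta\Big(\sum_Jv_j\Big)^{1/2}=o(\theta).$$
Since $D_j(\lambda)=U_j+nr_j$, \eqref{qstar} gives $Q^*\ge\{1+o_P(1)\}\theta\to\infty$.

Suppose instead that $\theta$ is bounded. Then \eqref{cs} applied to $\{j\ge3\}$ gives $\sum_{j\ge3}|r_j|=o(\rho)$. By \eqref{small} we may assume $r_2/\rho\to\tau$ with $t\le|\tau|<\infty$. As $\rho^2\sim q_2/n$ and $\rho=o(q_2)$, we have $p_2\sim q_2$. With $J'=\{2\}$, the right side of \eqref{qstar} tends to $(\xi+\tau)^2-1$ in law. The $(1-\alpha)$-quantile of $G_0$ is $z_{1-\alpha/2}^2-1$, so the limiting power is at least $\beta_0(|\tau|)\ge\beta_0(t)$.
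\end{proof}

\begin{corollary}\label{omni}
Under every fixed count distribution which is not Poisson, $Z_n\to\infty$ in probability.
\end{corollary}
\begin{proof}
Here $0<m(P)<\infty$ and $d(P)>0$, so Proposition \ref{power} applies with $t=\infty$.
\end{proof}

Consider now the contiguous mixtures of \cite{DiNoia}, namely
$$P_n=(1-\gamma/\sqrt n)\Pi_\mu+(\gamma/\sqrt n)P^*,$$
where $\mu,\gamma>0$ are fixed and $P^*$ is a count distribution with mean $\mu$ and finite variance. By their Proposition 3, the power of $W_n$ tends to $\alpha$ for every $\gamma$ whenever $p_0^*=e^{-\mu}$. For $Z_n$ there is no such exception.

\begin{proposition}\label{contig}
If $P^*\ne\Pi_\mu$, then $\liminf_n\Pr(Z_n>z_{1-\alpha})>\alpha$ for every $\gamma>0$, and this lower limit tends to $1$ as $\gamma\to\infty$.
\end{proposition}
\begin{proof}
By Lindeberg's theorem and the Delta Method, any finite collection of the variables $D_j(\Xb)/\sqrt n$ converges in law to the corresponding $\zeta_j+\gamma(p_j^*-q_j)$. Bound the terms $j>k$ of $Q_n(\Xb)$ from below by \eqref{elem}, and let $n\to\infty$ and then $k\to\infty$. With Proposition \ref{calib}, this gives
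$$\liminf_n\Pr(Z_n>z_{1-\alpha})\ge\Pr(\|A+\gamma b\|_2^2>y),$$
where $A_j=q_j^{-1/3}\zeta_j$, $b_j=q_j^{-1/3}(p_j^*-q_j)$ and $\Pr(\|A\|_2^2>y)=\alpha$. The vector $A$ is centred Gaussian in $\ell^2$, and $b\ne0$. If $b\notin\ell^2$ the bound equals $1$.

Otherwise, in an eigenbasis of the covariance of $A$, $\|A+\gamma b\|_2^2$ is a sum of independent terms $(\sqrt{l_i}\xi_i+\gamma b_i')^2$, with some $b_i'\ne0$. Each term is stochastically at least $l_i\xi_i^2$. If $b_i'\ne0$ and $l_i>0$, its tail is strictly larger at every positive point. If $b_i'\ne0$ and $l_i=0$, it is a positive constant. Since the c.d.f. of $\|A\|_2^2$ is strictly increasing on $[0,\infty)$, in both cases the bound exceeds $\alpha$. It clearly tends to $1$ as $\gamma\to\infty$.
\end{proof}

\section{Optimality of the test}
Proposition \ref{power} cannot be improved, even by a test which knows $\mu_n$ and faces only alternatives in $\Delta$. For large means the proof uses the classical method of random sign perturbations (see \citealp{Ingster,Valiant}). Here the perturbed laws must also stay away from every other Poisson law.

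\begin{proposition}\label{lower}
Let $\mu_n\to\mu_0\in[0,\infty]$ be admissible, let $t>0$, and let $\phi_n$ be any tests with $\limsup_n\E_{\Pi_{\mu_n}}[\phi_n]\le\alpha$. Then there are $P_n\in\Delta$ with $\|P_n-\Pi_{\mu_n}\|=O(\rho_n(\mu_n))$ such that
$$\liminf_n\frac{d(P_n)}{\rho_n(m(P_n))}\ge t,\qquad\limsup_n\E_{P_n}[\phi_n]\le\beta_{\mu_0}(t).$$
Here, for $0<\mu_0<\infty$, $\beta_{\mu_0}(t)=\Phi(Ct-z_{1-\alpha})$ with $C$ depending only on $\mu_0$.
\end{proposition}
\begin{proof}
By Proposition \ref{dense}, any $P_n$ can be moved into $\Delta$ by a change of $o(1/n)$ in total variation, which affects none of the claims. Since $\rho=o(1\wedge\mu)$, \eqref{loc} allows us to replace $\rho_n(m(P_n))$ by $\rho$, at the cost of changing $C$ when $0<\mu_0<\infty$.

We use the Neyman--Pearson argument in the following form. Let $L_n$ be the likelihood ratio of a mixture of alternatives, and suppose that under the null it converges in law to $L$ with $\E[L]=1$. For every $k\ge0$, the average power $\E[L_n\phi_n]$ is at most $k\alpha+\E[(L-k)_+]+o(1)$. The infimum of this bound over $k$ is the best power at level $\alpha$ in the limit problem with likelihood ratio $L$. Some component of the mixture has power no larger than the average.

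\emph{The case $\mu_0<\infty$.} Let $P^\pm=\Pi_\mu\pm\varepsilon(\delta_2-\delta_1)$, with $\varepsilon=\tau\rho=o(q_1\wedge q_2)$. Then
$$\|P^\pm-\Pi_\nu\|\ge\max\{|e^{-\nu}-e^{-\mu}|,\ \varepsilon-|q_2(\nu)-q_2|\}.$$
If the first entry is at most $\varepsilon$, then $|\nu-\mu|\le C\varepsilon$ and $|q_2(\nu)-q_2|\le C\mu|e^{-\nu}-e^{-\mu}|$. Hence $d(P^\pm)\ge\varepsilon/(1+C\mu)$. Under the null, the log-likelihood ratios equal
$$\pm\varepsilon\Big(\frac{N_2}{q_2}-\frac{N_1}{q_1}\Big)-\frac{n\varepsilon^2}2\Big(\frac1{q_1}+\frac1{q_2}\Big)+o_P(1).$$
They converge jointly to $\pm b\xi-b^2/2$, where $b^2=\tau^2\lim M^{3/2}(1/q_1+1/q_2)$.

If $\mu_0>0$, take $P^+$ and $\tau=(1+C\mu_0)t$. The best limiting power is then $\Phi(b-z_{1-\alpha})$. If $\mu_0=0$, take $\tau=t$, so that $b=t$, and mix $P^+$ and $P^-$ equally. Then $L=e^{-t^2/2}\cosh(t\xi)$, and the best test rejects for large $|\xi|$, with power $\beta_0(t)$.

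\emph{The case $\mu_0=\infty$.} Put $\varepsilon_j=2t\rho q_j^{2/3}/M$ for $j\notin R^-$ and $\varepsilon_j=0$ otherwise. By the definition of $R^-$, Proposition \ref{weights} and \eqref{poi},
$$\varepsilon_j\le2t\sqrt\eta\,q_j,\qquad\sum_j\varepsilon_j\sim2t\rho,\qquad|\varepsilon|_v^2\to4t^2,\qquad\sum_j\varepsilon_j^2\le C\rho^2\mu^{-1/2}.$$
For independent uniform signs $\sigma_j$ define
$$p_j^\sigma=(1-w)q_j+\sigma_j\varepsilon_j,\qquad w=\sum_j\sigma_j\varepsilon_j.$$
For large $n$ these are probability distributions, and $\|P^\sigma-\Pi_\mu\|\le C\rho$. Since $w=O_P(\rho\mu^{-1/4})$, we have $|wq|_v^2\le Cnw^2\mu^{-1/4}=o_P(1)$. Therefore $|p^\sigma-q|_v^2\to4t^2$ in probability.

If $\|P^\sigma-\Pi_\nu\|\le t\rho$, then $\|\Pi_\nu-\Pi_\mu\|\le C\rho$, and considering $f_{\lfloor\mu\rfloor}$ shows that $|\nu-\mu|\le C\rho\sqrt\mu$. For such $\nu$,
$$2\|P^\sigma-\Pi_\nu\|\ge\sum_{j\notin R^-}\sigma_j\{p_j^\sigma-q_j(\nu)\}\ge\sum_j\varepsilon_j-|w|-\int_{|x-\mu|\le C\rho\sqrt\mu}\Big|\sum_{j\notin R^-}\sigma_jq_j'(x)\Big|\,dx.$$
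The integral has mean $O(\rho\mu^{-1/4})$, because $\sum_jq_j'(x)^2\le C\mu^{-3/2}$. Thus there are sets $\Sigma_n$ of signs, with probability tending to one, on which $d(P^\sigma)\ge\{t-o(1)\}\rho$ and $|p^\sigma-q|_v^2\to4t^2$ uniformly. Let $L_n$ be the likelihood ratio of the uniform mixture over $\Sigma_n$.

Let $\Gamma={\rm diag}(\varepsilon_j^2/q_j)-\varepsilon\varepsilon^\top$, a positive semidefinite matrix indexed by the finitely many $j\notin R^-$. Then $\sum_jp_j^\sigma p_j^{\sigma'}/q_j=1+\sigma^\top\Gamma\sigma'$. With $\sigma'$ an independent copy of $\sigma$, the null second moment satisfies
$$\E[L_n^2]\le\{1+o(1)\}\E[e^{n\sigma^\top\Gamma\sigma'}]\le\{1+o(1)\}\det({\rm Id}-n^2\Gamma^2)^{-1/2}.$$
The last step replaces first $\sigma$ and then $\sigma'$ by standard normal vectors, using $\cosh x\le e^{x^2/2}$. The ordered eigenvalues of $n\Gamma$ are bounded by the ordered numbers $n\varepsilon_j^2/q_j=4t^2q_j^{1/3}/\sqrt M$. These tend to $0$ uniformly and their squares add up to $16t^4+o(1)$. Hence $\limsup\E[L_n^2]\le e^{b^2}$, where $b=2\sqrt2t^2$.

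By Proposition \ref{expand} with $\lambda=\nu=\mu$, the statistic $K_n=\widetilde Q_n(\mu)/\sqrt2$ tends to $\cN(0,1)$ under the null. It tends to $\cN(b,1)$ along every sequence of signs in $\Sigma_n$, and so also under the mixture. Put $\ell(x)=e^{bx-b^2/2}$. For bounded continuous $g$, expanding the square gives, under the null,
$$\limsup_n\E[\{L_n-g(K_n)\}^2]\le e^{b^2}-2\E[\ell(\xi)g(\xi)]+\E[g(\xi)^2]=\E[\{\ell(\xi)-g(\xi)\}^2].$$
The right side can be made arbitrarily small, so $L_n$ tends to $\ell(\xi)$ in law. The best power in the limit problem is $\Phi(b-z_{1-\alpha})=\beta_\infty(t)$.
\end{proof}

For every $\mu_0$, the bound $\beta_{\mu_0}(t)$ is below $1$ and tends to $\alpha$ as $t\to0$. Propositions \ref{power} and \ref{lower} therefore identify $\rho_n$ as the optimal separation rate over the whole admissible range. For small and large means they also match in the constant.

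\begin{corollary}\label{exact}
Let $a_n\le b_n$ be admissible sequences, both tending to $\mu_0\in\{0,\infty\}$. For $t>0$ consider the hypotheses
\begin{align*}
H_0&:P=\Pi_\mu\text{ for some }\mu\in[a_n,b_n],\\
H_1&:a_n/2\le m(P)\le2b_n\text{ and }d(P)\ge t\rho_n(m(P)).
\end{align*}
The size of the test $Z_n>z_{1-\alpha}$ tends to $\alpha$, and its worst-case power tends to $\beta_{\mu_0}(t)$. Every sequence of tests of asymptotic size at most $\alpha$ has worst-case power at most $\beta_{\mu_0}(t)+o(1)$. The same holds if $H_1$ is restricted to $\Delta$.
\end{corollary}
\begin{proof}
Apply Propositions \ref{null} and \ref{power} to nearly least favourable sequences. For the converse, apply Proposition \ref{lower} with $\mu_n=a_n$ and $t'>t$. By \eqref{loc}, the resulting laws eventually satisfy $H_1$. Finally let $t'\downarrow t$.
\end{proof}

\section{Discussion}
The statistic $Z_n$ keeps the normal critical values of $W_n$ and needs no resampling, while it removes the restriction to $\Delta$, the moment conditions and the assumption of a fixed mean. The price is one numerical evaluation of $G_\nu$. For fixed $\mu$, other omnibus statistics could be normalized by a similar transformation. The further content of the present results is that one calibration is valid from $\mu\gg n^{-1/2}$ to $\mu\ll n^4$, and that the resulting test is optimal.

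For small means, the detectable distance from the Poisson family is of order $\mu/\sqrt n$. This is much smaller than the distance $\sqrt{\mu/n}$ at which two Poisson laws can be told apart, because the mean accounts for the frequencies of $0$ and $1$. For large means the detectable distance is of order $\mu^{1/8}/\sqrt n$, and the exact power formula holds even when $\mu\gg n^2$, so that almost all observations are distinct.

When $\mu$ has a finite positive limit, optimality is proven for the rate but not for the constant. All results are asymptotic and no simulation study has been carried out. In particular, the thresholds in \eqref{screen} were chosen for the proofs and may need adjusting in small samples.

\end{document}
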